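# When Do Stable Programs Compose? Generic Stability and ∀∃ℝ-Completeness for Semialgebraic Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program built from numerically stable parts need not be stable, because parts that share a variable may need to perturb it in conflicting ways. The language Bean excludes such conflicts with linear types, and later analyses admit certain patterns of sharing. We determine how common harmful composition is and how hard it is to recognize. We use componentwise relative errors and the standard model of rounding, without overflow or underflow.

We first show that it is exceptional. Connect stable algorithms for semialgebraic maps in any finite acyclic network, and multiply each wire by a constant. For all constants outside a proper algebraic set, the network is mixed forward-backward stable for the function it then computes, uniformly over all inputs. For loop-free arithmetic programs with random wire constants, the loss of precision is polynomially many bits with high probability. We then show that deciding backward stability of loop-free programs is ∀∃ℝ-complete. Hardness holds for the sum of two backward stable expressions, and for a single contraction applied to a well-typed Bean program.

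## 1 Introduction

Numerical software is assembled from routines that have been analyzed one at a time. The usual guarantee for a routine is *backward stability*: its output is exact for a slightly perturbed input. The weaker guarantee of *mixed stability* also allows a slight perturbation of the output [9]. Neither guarantee automatically passes from the parts to the whole.

Kellison, Zielinski, Bindel, and Hsu [13] traced this difficulty to shared variables. Their language Bean, the first sound static analysis for backward error, forbids duplicating any variable that carries backward error. They note that this condition is not necessary, and leave open when stable programs compose and how permissive a sound system can be. Zielinski and Hsu [20] have since given a more permissive sufficient condition.

**Challenges.** Stability is a uniform property. One constant must work for every input, including inputs near singularities and inputs whose entries have very different magnitudes. A linearization at each input does not provide such a constant. Stability also alternates quantifiers: *for every* execution *there is* a nearby input that explains it. Type systems replace this search by a short derivation, and it has not been clear whether that can always be done.

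**Solution.** We regard a program as one member of a family, obtained by multiplying its wires by constants. A rounded execution of one member is, up to small errors, an exact execution of a nearby member. Stability then follows from Lipschitz behavior of the set of exact executions as the constants vary. We show that this behavior is generic. We also show that deciding what happens at the exceptional constants is as hard as deciding arbitrary ∀∃ sentences over the reals.

**Contribution 1: Generic composition (Theorem 3.1).** Every finite acyclic network of mixed stable algorithms for semialgebraic maps is mixed stable for almost all wire constants. There is no restriction on sharing or conditioning. The exceptional set does not depend on the algorithms.

**Contribution 2: A quantitative bound (Theorem 3.3).** Take a loop-free program with $s$ instructions, and rescale its operands at random by a relative amount $\sigma$. With probability $1-\eta$, the rescaled program is mixed stable on all inputs at once, with a loss of $O(s^2\log(s/\sigma)+s\log(1/\eta))$ bits.

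**Contribution 3: The complexity of backward error analysis (Theorem 3.4).** Deciding backward stability of loop-free programs with rational constants is ∀∃ℝ-complete. It remains so for sums of two backward stable expressions. Hence no sound and complete type system has short, efficiently checkable derivations, unless NP = coNP.

Rescaling changes the function being computed, so the first two results do not repair an unstable algorithm for a fixed function. They show that instability requires an algebraic coincidence among coefficients, and they apply directly when the coefficients are data.

## 2 Background and Overview

### 2.1 Backward Error and Stability

As in [13], we use Olver's model [17]. Each operation returns its exact result times $e^\delta$, for an arbitrary $|\delta|\le\varepsilon$. The *relative precision* metric is

$$RP(x,y)=\begin{cases}|\ln(x/y)| & xy>0,\\ 0 & x=y=0,\\ \infty&\text{otherwise.}\end{cases}$$

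On vectors we take the maximum over the coordinates.

**Definition 2.1 (Stability).** An algorithm for a partial map $f:\mathbb R^n\rightharpoonup\mathbb R^m$ is *mixed stable with constant $C$* if the following holds for all $\varepsilon\le1/C$. For every input $x$ and every possible output $\hat y$, there is $\tilde x$ with
$$RP(x,\tilde x)\le C\varepsilon\quad\text{and}\quad RP(\hat y,f(\tilde x))\le C\varepsilon .$$
It is *backward stable with constant $C$* if we can also require $\hat y=f(\tilde x)$.

Call $f$ *open* if there is $K$ such that, whenever $RP(y,f(x))\le 1/K$, some $x'$ satisfies $f(x')=y$ and $RP(x,x')\le K\cdot RP(y,f(x))$. This says that merely rounding the exact result is backward stable. By the triangle inequality, a mixed stable algorithm for an open map is backward stable. A homogeneous polynomial of degree $d>0$ is open, since $e^\theta f(x)=f(e^{\theta/d}x)$.

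A *loop-free program* is an acyclic flow graph with two kinds of instructions. An assignment has the form $v:=a\circ b$, where $\circ\in\{+,-,\times,\div\}$ and each operand is a variable or a nonzero constant. A test branches on the sign of a variable. Each variable is assigned at most once on each path. Inputs are arbitrary reals, constants may be rounded when used, and a run that divides by zero has no output. Stability of a program refers to the map it computes in exact arithmetic.

An *expression* is a formula built from input variables with $+,-,\times$ alone. A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities.

### 2.2 A Motivating Example

Every operation in $(x\cdot x-2\cdot x)+1$ is backward stable. At $x=1$, however, the computed value can be negative, while the exact function $(x-1)^2$ never is. So the program is not even mixed stable.

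Multiplying the operands by nonzero constants gives a program for $\alpha x^2-\beta x+\gamma$, with the same sharing of $x$. If $\beta^2\ne4\alpha\gamma$, heavy cancellation occurs only near a simple root, where a small change in $x$ explains the error. The new program is therefore mixed stable. We will show that every loop-free program behaves in this way.

## 3 Composing Stable Programs

### 3.1 Generic Composition

A *network* has scalar inputs and a finite sequence of components $f_1,\dots,f_k$, which are partial semialgebraic maps. Each scalar argument of a component is connected by a *wire* to a network input or to an output of an earlier component. A value may feed any number of wires, and any values may be designated as outputs.

Suppose there are $W$ wires. For $\lambda\in(\mathbb R\setminus\{0\})^W$, let $F_\lambda$ be the map computed when the value on wire $w$ is multiplied by $\lambda_w$. An *implementation* uses one rounded multiplication on each wire and some algorithm for each component.

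**Theorem 3.1 (Generic Composition).** *For every network there is a nonzero polynomial $\Delta$ on $\mathbb R^W$ with the following property. If $\Delta(\lambda)\ne0$, then every implementation by mixed stable algorithms is mixed stable for $F_\lambda$. If $F_\lambda$ is also open, the implementation is backward stable.*

The component algorithms are black boxes, and they may contain loops. For two programs that share their input we have the following form, where $\lambda x$ is the coordinatewise product.

**Corollary 3.2.** *Let $P$ and $Q$ be backward stable algorithms for homogeneous polynomials of the same positive degree on $\mathbb R^n$. Then $P(x)+Q(\lambda x)$ is backward stable for all $\lambda$ outside a proper algebraic subset of $\mathbb R^n$.*

When the components are arithmetic operations, we can bound the constant.

**Theorem 3.3 (Random Rescaling).** *Take a loop-free program with $s\ge2$ instructions and any nonzero real constants, and let $\sigma,\eta\in(0,1]$. Multiply each operand of each assignment by its own constant $e^U$, where the $U$ are independent and uniform in $[-\sigma,\sigma]$. With probability at least $1-\eta$, the rescaled program is mixed stable with a constant $C$ satisfying*
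$$\log C=O\big(s^2\log(s/\sigma)+s\log(1/\eta)\big).$$
*Moreover, the exact run on the witness $\tilde x$ takes the same branches as the rounded run, and all its intermediate values are within $C\varepsilon$ of the computed ones in $RP$.*

The implied constant is absolute. The bound does not depend on the constants in the program, and it allows the computed function to have exponential degree.

### 3.2 Deciding Stability

The class ∀∃ℝ consists of the problems that reduce in polynomial time to the truth of sentences $\forall y\,\exists z\,\phi(y,z)$ over the reals, with $\phi$ quantifier-free. The classes ∃∀ℝ and ∀ℝ are defined similarly. We have $\Pi_2^p\subseteq\forall\exists\mathbb R\subseteq\mathrm{PSPACE}$; see [18].

If a Bean program has two linear inputs of the same tuple type, its *contraction* is the program that supplies one input to both.

**Theorem 3.4 (Complexity of Stability).** *For loop-free programs with rational constants, deciding backward stability and deciding mixed stability are both ∀∃ℝ-complete.*

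*More precisely, from a ∀∃ sentence $\Phi$ one can construct in polynomial time expressions $P$ and $Q$ such that:*

1. *$P$ and $Q$ compute homogeneous polynomials of the same positive degree. Each is backward stable with constant $|\Phi|^{O(1)}$.*
2. *If $\Phi$ is true, then $P+Q$ is backward stable with constant $|\Phi|^{O(1)}$.*
3. *If $\Phi$ is false, then $P+Q$ is not mixed stable with any constant.*

*One can also construct a well-typed Bean program whose contraction satisfies (2) and (3).*

Corollary 3.2 applies to these pairs. Almost every $\lambda$ makes $P(x)+Q(\lambda x)$ backward stable, yet it is ∀∃ℝ-complete to decide whether $P(x)+Q(x)$ is.

**Corollary 3.5.** *Suppose that a sound type system derives the backward stability of every backward stable expression, with derivations of polynomial length that can be checked in polynomial time. Then* NP = coNP. *If derivations may also use true universal sentences over the reals as side conditions, then* ∀∃ℝ = ∃∀ℝ.

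*Proof.* In the first case, guessing a derivation gives coNP ⊆ ∀∃ℝ ⊆ NP. In the second, quantify the derivation and the checker's computation existentially, and the variables of the side conditions universally. This gives ∀∃ℝ ⊆ ∃∀ℝ, and taking complements gives equality. ∎

## 4 Examples

**Duplication in Bean.** A scaled wire is Bean's `dmul` by a discrete input, which is never perturbed. So Theorem 3.1 permits unrestricted duplication when each wire has its own discrete multiplier. The guarantee is mixed stability, for almost all values of the multipliers.

**Neural networks.** A summation followed by $\max(0,\cdot)$ is a backward stable semialgebraic component. The weights of a feed-forward ReLU network are exactly its wire constants, and so are its biases if we add a component with constant output $1$. For almost all weights and biases, evaluation is therefore mixed stable on all inputs, without perturbing the weights or biases.

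**The hypotheses are needed.** The four entries of a rescaled $2\times2$ outer product satisfy a binomial relation that rounding destroys. So openness cannot be dropped from the last claim of Theorem 3.1. The pair $(e^{\lambda_1x},e^{\lambda_2x})$ is not mixed stable for any $\lambda$. A rounding error $\delta$ on one wire forces $\tilde x$ to be within absolute distance $O(\varepsilon)$ of both $x$ and $xe^\delta$, which fails for large $x$. So semialgebraicity cannot simply be dropped either.

**The size of the constant.** Compute $x^{2^s}$ twice, by separate chains of squarings, and return both results. Their exact ratio is constant, while the computed ratio can be off by a factor $e^{2^s\varepsilon}$. Hence $C\ge2^{s-1}$ for every rescaling, and a polynomial bound on $C$ in Theorem 3.3 is impossible. Without rescaling, $C$ can be doubly exponential. Compute $K=2^{2^s}$ by squaring, put $y=Kx$, and return $(x+y)-y$. This program is stable, but only with $C\ge K/2$.

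## 5 Generic Stability

### 5.1 Families of Executions

In this subsection $|\cdot|$ is the maximum norm. Let $S\subseteq\mathbb R^W\times\mathbb R^N$ be semialgebraic, with fibers $S_\lambda\subseteq\mathbb R^N$. Call $\lambda$ *calm* if there is $L\ge 1$ such that, whenever $|\mu-\lambda|\le1/L$ and $y\in S_\mu$, some $y'\in S_\lambda$ satisfies
$$e^{RP(y,y')}\le1+L|\mu-\lambda|.$$
This is a semialgebraic condition on $\lambda$, and it implies $RP(y,y')\le L|\mu-\lambda|$.

**Proposition 5.1.** *The points that are not calm lie in the zero set of a nonzero polynomial.*

The fibers need not be closed or bounded. The choice of metric matters: for Euclidean distance, the lines of slope $\lambda$ would be a counterexample. We use the following lemma, proved in Appendix A.

**Lemma 5.2.** *Let $U\subseteq\mathbb R^W$ be an open box and let $g:U\times(0,1)\to\mathbb R^{N'}$ be semialgebraic. There are an open box $B\subseteq U$ and constants $K,t_0>0$ such that*
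$$RP\big(g(\lambda,t),g(\lambda',t)\big)\le K|\lambda-\lambda'|\qquad(\lambda,\lambda'\in B,\ 0<t<t_0).$$

*Proof of Proposition 5.1.* A semialgebraic set with empty interior lies in a proper algebraic set. So suppose, for a contradiction, that no point of an open box $U$ is calm.

Take $L=1/t$. Semialgebraic choice [8] gives semialgebraic maps $h(\lambda,t)$ and $y(\lambda,t)$ on $U\times(0,1)$ such that $|h(\lambda,t)|\le t$, $\ y(\lambda,t)\in S_{\lambda+h(\lambda,t)}$, and
$$e^{RP(y(\lambda,t),\,y')}>1+|h(\lambda,t)|/t\qquad\text{for all }y'\in S_\lambda. \tag{1}$$

Apply Lemma 5.2 to $(h,y)$. Since $|a-b|\le\max(|a|,|b|)\,RP(a,b)$, the map $h(\cdot,t)$ is $Kt$-Lipschitz on $B$ in the ordinary sense. Let $\lambda$ be the center of $B$. Fix $t<t_0$ so small that $4Kt\le1$ and the closed ball of radius $t$ about $\lambda$ lies in $B$. Put $r=|h(\lambda,t)|$.

The map $\lambda'\mapsto\lambda-h(\lambda',t)$ is a contraction of this ball. Its fixed point $\lambda'$ satisfies $\lambda'+h(\lambda',t)=\lambda$, so $y'=y(\lambda',t)$ lies in $S_\lambda$. Also
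$$|\lambda'-\lambda|=|h(\lambda',t)|\le r+\tfrac12|\lambda'-\lambda|,$$
so $|\lambda'-\lambda|\le2r$. Therefore
$$e^{RP(y(\lambda,t),y')}\le e^{2Kr}\le1+4Kr\le1+r/t,$$
which contradicts (1). ∎

*Proof of Theorem 3.1.* A *trace* lists the network inputs and the outputs of all components. Let $S_\lambda$ be the set of exact traces for the constants $\lambda$. This family is semialgebraic, and Proposition 5.1 provides $\Delta$.

Let $\Delta(\lambda)\neq0$, and let $C$ be a stability constant for all the component algorithms. Consider a computed trace $\hat v$ on input $x$. For each component $j$, choose $\tilde a_j$ within $C\varepsilon$ of its actual argument such that $f_j(\tilde a_j)$ is within $C\varepsilon$ of its computed output. Put
$$v^*=(x,f_1(\tilde a_1),\dots,f_k(\tilde a_k)).$$

Suppose that wire $w$ carries value $i$ to component $j$. The corresponding entry of $\tilde a_j$ is within $(2C+1)\varepsilon$ of $\lambda_wv_i^*$. It therefore equals $\mu_wv^*_i$ for some $\mu_w$ with $RP(\mu_w,\lambda_w)\le(2C+1)\varepsilon$. If $v_i^*=0$, we take $\mu_w=\lambda_w$.

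Thus $v^*\in S_\mu$ and $|\mu-\lambda|=O(\varepsilon)$. For small $\varepsilon$, calmness gives $\tilde v\in S_\lambda$ with $RP(v^*,\tilde v)=O(\varepsilon)$, and hence $RP(\hat v,\tilde v)=O(\varepsilon)$. None of these constants depends on the execution. The input part of $\tilde v$ is the required witness. The last claim follows from Section 2.1. ∎

*Proof of Corollary 3.2.* Let $f$ and $g$ be the two polynomials, and let $S_\lambda$ be the graph of $f(x)+g(\lambda x)$. A computed output has the form $(f(x')+g(\mu x'))e^\delta$, where $RP(x,x')$ and $RP(\lambda,\mu)$ are $O(\varepsilon)$. Calmness gives mixed stability, and homogeneity gives backward stability. ∎

### 5.2 Programs as Sparse Systems

Consider $k$ equations in $v\in\mathbb R^N$, with $M$ terms in total:
$$\sum_{i:\,j(i)=j}T_i(v)=0\quad(j=1,\dots,k),\qquad T_i(v)=c_ie^{\ell_i}v^{a_i}. \tag{2}$$
Here $c_i\ne0$, and each monomial $v^{a_i}$ has degree at most two. Let $A$ be the integer matrix whose $i$-th column is $a_i$ followed by the $j(i)$-th unit vector of $\mathbb R^k$. Note that $\|Az\|_\infty\le2M\|z\|_\infty$.

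For $0<\gamma\le1$, call $\ell\in\mathbb R^M$ *$\gamma$-resonant* if there are $v\in\mathbb R^N$ and $\mu\in\mathbb R^k$ such that the vector $z_i=\mu_{j(i)}T_i(v)$ satisfies
$$\|z\|_\infty=1\quad\text{and}\quad\|Az\|_\infty\le\gamma .$$

**Lemma 5.3.** *Suppose that $\ell$ is not $\gamma$-resonant. Let $\hat v$ solve (2) after each term is multiplied by a factor $e^{\theta_i}$, where $|\theta_i|\le\varepsilon'\le\gamma/(16M)$. Then (2) has an exact solution $\tilde v$ with $RP(\hat v,\tilde v)\le4M^2\varepsilon'/\gamma$.*

*Proof.* We look for $\tilde v=\hat ve^w$, with the product taken coordinatewise. An equation whose terms all vanish at $\hat v$ holds for every $w$, so we discard it. For the others put
$$E_j(w,\tau)=\sum_{j(i)=j}T_i(\hat ve^w)e^{\tau\theta_i}.$$
Then $E(0,1)=0$, and we want a zero with $\tau=0$.

Consider any zero $(w,\tau)$ with $\tau\in[0,1]$. Let $n_j>0$ be the largest absolute value of a term of $E_j$. Let $J$ be the matrix $D_wE$ with row $j$ divided by $n_j$. Given $\xi$ with $\|\xi\|_\infty=1$, set
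$$z'_i=\xi_{j(i)}T_i(\hat ve^w)e^{\tau\theta_i}/n_{j(i)},\qquad z_i=z_i'e^{-\tau\theta_i},$$
with $z_i=z_i'=0$ in the discarded equations. Then $\|z'\|_\infty=1$, $\ \|z-z'\|_\infty\le2\varepsilon'$, and $Az'=(J^T\xi,0)$.

Non-resonance gives $\|Az\|_\infty\ge\gamma\|z\|_\infty\ge\gamma/2$. Hence
$$\|J^T\xi\|_\infty\ge\gamma/2-4M\varepsilon'\ge\gamma/4 .$$
So $J$ has full row rank, and its pseudoinverse has norm at most $4\sqrt M/\gamma$. The vector $(\partial_\tau E_j/n_j)_j$ has norm at most $M\varepsilon'$.

Now follow the differential equation $\dot w=-(D_wE)^+\partial_\tau E$ from $(0,1)$ toward $\tau=0$. Its right side is the minimum-norm solution of $D_wE\,\dot w=-\partial_\tau E$, which is unaffected by row scaling. It is smooth near the zero set, preserves $E=0$, and has norm at most $4M^2\varepsilon'/\gamma$ there. The trajectory stays in a compact part of the zero set, so it reaches $\tau=0$. ∎

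The next lemma is proved in Appendix B.

**Lemma 5.4 (Resonance Is Rare).** *Let $\sigma,\eta\in(0,1]$. Let $\ell$ be random, supported in $[-3\sigma,3\sigma]^M$, with density at most $(2\sigma)^{-M}$. Put*
$$\rho=\eta^2\left(\frac{\sigma}{2^{14}M^5}\right)^{2M}.$$
*Then $\ell$ is $\rho^M$-resonant with probability at most $\eta$.*

*Proof of Theorem 3.3.* Fix a path through the program. Its rescaled assignments give equations of the forms
$$v-\lambda a\mp\lambda'b=0,\qquad v-\lambda\lambda'ab=0,\qquad\lambda'vb-\lambda a=0 .$$
This is a system (2) with $M\le3s$, in which constant operands are absorbed into the $c_i$.

Multiply each equation by a further independent factor $e^U$, with $U$ uniform in $[-\sigma,\sigma]$. This affects neither the solutions nor resonance. The resulting vector $\ell$ satisfies the hypotheses of Lemma 5.4. There are at most $3^s$ paths, so we apply the lemma with $\eta3^{-s}$ in place of $\eta$. With probability at least $1-\eta$, no path is $\gamma$-resonant, where
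$$\log(1/\gamma)=O\big(s^2\log(s/\sigma)+s\log(1/\eta)\big).$$

A rounded run solves the equations of its path with $|\theta_i|\le5\varepsilon$. This counts the operation, two scalings, and at most two rounded constants. Put $C=80(3s)^2/\gamma$. For $\varepsilon\le1/C$, Lemma 5.3 gives an exact solution within $C\varepsilon$ of the run.

Values at finite $RP$ distance have the same sign. So every divisor in this solution is nonzero and every test has the same outcome. The solution is therefore the exact run on its own inputs. ∎

## 6 Hardness

We now prove the lower bound in Theorem 3.4. The upper bound is in Appendix C.

We build a polynomial with a highly degenerate zero, and add a term that is zero in exact arithmetic but can be slightly negative after rounding. A nearby input can explain this error only if the polynomial takes negative values near the zero. Finding such a value amounts to finding an existential witness.

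### 6.1 Encoding a Sentence

We use the following normal form, derived in Appendix C from a theorem of Schaefer and Štefankovič [18].

**Lemma 6.1.** *It is ∀∃ℝ-hard to decide sentences*
$$\forall y\in[0,1]^n\ \exists z\in[0,1]^m:\quad z_j=y_j\ \ (j\le n),\qquad g_l(z)=0\ \ \text{for all }l, \tag{3}$$
*where $m\ge n\geq1$ and each $g_l$ has degree at most two and coefficients in $\{0,\pm1,\pm2\}$.*

Introduce vectors
$$t=(t_0,t_*,t_1,t_1',\dots,t_m,t_m')\in\mathbb R^d,\qquad Y=(Y_1,Y_1',\dots,Y_n,Y_n'),$$
where $d=2m+2$. Write $z_0,z_*,z_i,z_i'$ for the squares of the coordinates of $t$. Let $\bar g_l$ be $g_l$ homogenized to degree two using $z_0$. With Euclidean norms, define

$$\begin{aligned}
G_0&=\|Y\|^4\|t\|^4\Big((z_*-z_0)^2+\sum_{i\le m}(z_i+z_i'-z_0)^2\Big),\\
G_1&=G_0+\|Y\|^4\sum_l\bar g_l^{\,2}+\|t\|^4\sum_{j\le n}(Y_j^2z_j'-Y_j'^2z_j)^2,\\
H&=\|Y\|^4\|t\|^6\,t_0t_*,\qquad B=\|Y\|^4\|t\|^8 .
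\end{aligned}$$

All four are forms of degree $4$ in $Y$ and degree $8$ in $t$. Put $\Gamma=16(m+2)^2$.

Call a form $G$ *solvable* if, for every $Y$, there is $t\ne0$ with $G(Y,t)=0$. The forms $G_0$ and $G_1$ are even in $t_*$, while $H$ is odd in $t_*$. So at such a zero we may choose the sign of $H$.

**Lemma 6.2.**

1. *$G_1\ge G_0\ge0$, $\ |H|\le B$, and $G_0+|H|\ge B/\Gamma$.*
2. *$G_0$ is solvable. If (3) is true, so is $G_0+G_1$.*
3. *If (3) is false, there is $Y^*$ with dyadic rational coordinates such that $G_1(Y^*,t)>0$ for all $t\neq0$.*

*Proof.* (1) Only the last inequality needs proof. By homogeneity, assume $\|Y\|=\|t\|=1$. If $G_0<1/\Gamma$, each of the $m+1$ linear forms in $G_0$ is less than $1/(4(m+2))$ in absolute value. Their sum is $1-(m+2)z_0$. Hence $z_0\ge3/(4(m+2))$ and $z_*\ge1/(2(m+2))$, so $|H|=\sqrt{z_0z_*}\ge1/\Gamma$.

(2) The form $G_0$ vanishes when $z_0=z_*=1$ and $z_i'=1-z_i$, for any $z\in[0,1]^m$. Given $Y$, put $y_j=Y_j^2/(Y_j^2+Y_j'^2)$, or $y_j=0$ if the denominator vanishes. A witness $z$ for this $y$ makes $G_1$ vanish too.

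(3) Let $y$ have no witness, and put $Y_j=\sqrt{y_j}$ and $Y_j'=\sqrt{1-y_j}$. If $G_1(Y,t)=0$ with $t\neq0$, then $z_0>0$, and $(z_i/z_0)_i$ is a witness for $y$. So $G_1(Y,\cdot)$ is positive on the unit sphere. By compactness, this remains true for a nearby dyadic $Y^*$. ∎

### 6.2 The Expressions

The inputs are $a,b,w_1,w_2,w_3$, the vector $Y$, and vectors $p,q\in\mathbb R^d$. Index the coordinates of $t$ by $1,\dots,d$ and substitute
$$t_i=(p_i-q_i)\prod_{j\ne i}p_j .$$
Also put
$$\pi=\prod_jp_j,\qquad\omega=(w_1w_2w_3)^9,\qquad\nu=w_3(w_2w_1)-w_1(w_2w_3).$$
Define

$$\begin{aligned}
P&=\omega\big(ab\,G_0+(a^2-b^2)H\big)+ab\,\|Y\|^4\pi^8\nu^9,\\
Q&=\omega\big(ab\,G_1+(a^2-b^2)H\big).
\end{aligned}$$

We write each as a signed sum of products of *atoms*. An atom is an input, a difference $p_i-q_i$, or the expression $\nu$. Integer coefficients are realized by repeating a product. The forms have bounded degree and polynomially bounded coefficients, so the expressions have polynomial size.

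We call the last summand of $P$ the *noise term*. It is zero in exact arithmetic. Thus each of $P$, $Q$, and $P+Q$ computes $\omega\varphi$, where
$$\varphi(a,b,t)=ab\,G+h(a^2-b^2)H$$
and $(G,h)$ is $(G_0,1)$, $(G_1,1)$, or $(G_0+G_1,2)$, respectively. These polynomials are homogeneous of the same degree in the inputs.

**Lemma 6.3.** *Each of the three expressions is backward stable with a polynomial constant, provided that it has no noise term or its form $G$ is solvable.*

*Proof.* Below, $K_1$ and $K_2$ are polynomially bounded, and $\varepsilon$ is less than a suitable inverse polynomial. We perturb only $a$, $b$, and $q$. If $\omega=0$, the computed and exact results are both zero. So assume $\omega\ne0$, and put
$$D(t)=|ab|\,B+(a^2+b^2)|H| .$$

*The error.* Each product outside the noise term contributes to the result with a relative error that is polynomial in size times $\varepsilon$. Each monomial of $G$ is at most $B$ in absolute value, and all monomials of $H$ have the same sign. Every computed copy of $\nu$ is at most $5\varepsilon|w_1w_2w_3|$ in absolute value. So the computed result $\hat y$ satisfies
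$$|\hat y/\omega-\varphi(a,b,t)|\le\mathcal E:=K_1\varepsilon D(t)+K_1\varepsilon^9|ab|\,\|Y\|^4\pi^8 . \tag{4}$$
The second summand is absent when there is no noise term.

*Absorbing error into $a$ and $b$.* Fix any $t$ and any $0\le\theta\le1/2$.

- Replacing $(a,b)$ by $(ae^\alpha,be^\alpha)$ multiplies $\varphi$ by $e^{2\alpha}$. For $|\alpha|\le\theta$, this attains every change of size at most $\theta|\varphi|$.
- Replacing $(a,b)$ by $(ae^\alpha,be^{-\alpha})$ adds $hH\big(a^2(e^{2\alpha}-1)+b^2(1-e^{-2\alpha})\big)$. For $|\alpha|\le\theta$, this attains every change of size at most $\theta(a^2+b^2)|H|$.

Let $R=\max(|\varphi|,(a^2+b^2)|H|)$. Then $|ab|G\le3R$ and $|ab||H|\le R$. Lemma 6.2(1) gives $D(t)\le5\Gamma R$. We conclude:

> (∗) Moving $a$ and $b$ by at most $\theta$ in $RP$ attains every value within $\theta D(t)/(5\Gamma)$ of $\varphi(a,b,t)$.

*Moving $t$.* We claim that there are $t^+$ and $t^-$, each reached by moving $q$ by at most $3\varepsilon$, such that
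$$\varphi(a,b,t^-)\le\varphi(a,b,t)\le\varphi(a,b,t^+)\quad\text{and}\quad\mathcal E\le K_2\varepsilon D(t^\pm). \tag{5}$$
If there is no noise term, or if $\|t\|\ge\varepsilon|\pi|$, we can take $t^\pm=t$.

Otherwise $\pi\ne0$, and $t_i=\pi(1-q_i/p_i)$ with $|1-q_i/p_i|<\varepsilon$. Every vector $t'$ of norm $\varepsilon|\pi|$ is then reached by moving $q$ by at most $\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$. For any such $t'$, the second summand of (4) is at most $K_1\varepsilon D(t')$. We choose $t^+$ of this norm as follows.

- If $\varphi(a,b,t)>0$, take a positive multiple of $t$. By homogeneity, neither $\varphi$ nor $D$ decreases.
- If $\varphi(a,b,t)\le0$, use solvability to take $t^+$ with $G=0$ and $(a^2-b^2)H\ge0$. Then $\varphi(a,b,t^+)\ge0$. Lemma 6.2(1) gives $\Gamma|H(t^+)|\ge B(t^+)\ge B(t)\ge|H(t)|$, so $D(t)\le\Gamma D(t^+)$.

The choice of $t^-$ is symmetric. This proves (5).

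*Conclusion.* Apply (∗) at $t^+$ and at $t^-$ with $\theta=5\Gamma K_2\varepsilon$. By (4) and (5), the $RP$ ball of radius $\max(\theta,3\varepsilon)$ about $(a,b,q)$ contains a point where $\varphi\ge\hat y/\omega$ and a point where $\varphi\le\hat y/\omega$. The ball is connected, so it contains a point where $\omega\varphi=\hat y$. ∎

*Proof of the lower bound in Theorem 3.4.* Lemmas 6.2 and 6.3 give claims (1) and (2).

For claim (3), suppose that the sentence is false. Take $Y=Y^*$, set $a$, $b$, and all $p_i,q_i$ to $1$, and take any positive $w_1,w_2,w_3$. By compactness, $G_1\ge c\|t\|^8$ for some $c>0$ and all $Y$ near $Y^*$. Since $a^2-b^2$ is small near $a=b=1$, the exact function is nonnegative on an $RP$ ball of fixed radius about this input.

In a rounded run, every difference $p_i-q_i$ is zero, so only the noise term survives. For any $\varepsilon>0$, the errors can make every copy of $\nu$ negative. The computed result is then negative, and so is at infinite $RP$ distance from every exact value on the ball. Hence $P+Q$ is not mixed stable.

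It remains to construct the Bean program. Add a new input $c_k$ for each product in $P+Q$, and give the program two copies of the whole input tuple.

1. Make every entry of the second copy discrete, using `!`.
2. Compute each $p_i-q_i$ from the first copy, and make it discrete.
3. Compute the two products in $\nu$ with `dmul`, starting from the linear copies of $w_1$ and $w_3$. Subtract them and make the result discrete.
4. Compute the $k$-th product with `dmul`. Start from the linear copy of $c_k$, and multiply by its atoms and by the discrete copies of all other $c_j$.
5. Combine the products with `add` and `sub`.

No linear variable is used twice, so the program is well typed. Its contraction computes $\big(\prod_jc_j\big)(P+Q)$. It satisfies (4) with $\omega\prod_jc_j$ in place of $\omega$, so the proof of Lemma 6.3 applies unchanged. The instability argument applies with all $c_j=1$. ∎

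**Remark (Binary arithmetic).** Hardness does not depend on adversarial rounding. Consider round-to-nearest with ties to even, unbounded exponents, and any sufficiently small unit roundoff $u$. At $(w_1,w_2,w_3)=(1-u,\,1+2u,\,3/2)$, the two products in $\nu$ evaluate to $3/2$ and $3/2+2u$. So $\nu$ evaluates to $-2u$. The other inputs in the instability argument are dyadic, so the failure occurs at floating-point inputs in every sufficiently high precision.

## 7 Related Work

**Static backward error analysis.** Bean [13] and eggshel [20] prove stability by composing explicit backward maps. The second handles many programs that reuse variables. Both give sufficient conditions, with small explicit constants. Theorem 3.1 covers every pattern of sharing, at the price of generic coefficients and a mixed error bound. Corollary 3.5 limits how far any system of short derivations can go.

**Composition of stable algorithms.** Bornemann [4] estimates the backward error of a composition to first order, using the condition number of an inverse map. Beltrán, Noferini, and Vannieuwenhoven [2] prove a composition theorem for forward stability under hypotheses on condition numbers. They report that they did not find analogous arguments for mixed or backward stability. Their constants are polynomial in the dimension, which is impossible in our generality (Section 4).

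**Deciding properties of rounding error.** Mechanical verification of roundoff properties goes back to Miller [15], whose later software searches numerically for instability using derivatives [16]. Demmel, Dumitriu, and Holtz [7] study whether an accurate algorithm exists for a given polynomial. Our decision problem concerns a given program. Earlier complete problems at the second level of the real hierarchy include surjectivity of rational functions [5] and Hausdorff distance [11, 18]. We know of no earlier completeness result for backward stability.

**Generic regularity.** Proposition 5.1 is related to the Sard and generic continuity theorems for tame set-valued maps [6, 10]. What we need in addition is a single constant for an entire noncompact fiber, in the $RP$ metric. Non-resonance is a quantitative form of Khovanskii's nondegeneracy condition for sparse systems [14]. The proof of Lemma 5.4 uses the idea of Kapranov's parametrization of discriminants [12]. Theorem 3.3 is in the spirit of smoothed analysis [19], except that the program is perturbed once and the input is chosen afterward.

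## 8 Conclusion and Future Directions

In a semialgebraic network of stable components, mixed stability can fail only when the wire constants satisfy an algebraic relation. For prescribed constants, deciding stability of a loop-free program is ∀∃ℝ-complete, already one contraction beyond Bean. Two directions remain.

**Smaller constants.** The optimal loss in Theorem 3.3, for fixed $\sigma$ and $\eta$, lies between $\Omega(s)$ and $O(s^2\log s)$ bits. It would be useful to identify programs for which it is logarithmic.

**Certifying non-resonance.** Non-resonance is a universal condition on the coefficients, and Lemma 5.3 turns it into a stability bound. A type system could use linearity where it applies and check this condition on the parts that share variables.

## Appendix A: Proof of Lemma 5.2

Call $B\times(0,t_0)$ a *strip* when $B$ is a nonempty open box. We use three standard facts [3, 8].

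- If finitely many semialgebraic sets cover a strip, one of them contains a strip. This follows from cylindrical decomposition.
- A semialgebraic function on an open set is $C^1$ outside a closed semialgebraic set with empty interior. Its partial derivatives are semialgebraic.
- As $t\to0^+$, a semialgebraic function of $t$ is either eventually zero or asymptotic to $ct^a$, with $c\ne0$ and $a\in\mathbb Q$.

We treat the coordinates of $g$ one at a time, shrinking the strip each time. So assume that $g$ is scalar. By the first two facts, we may assume that $g$ is $C^1$ and has constant sign on $B\times(0,t_0)$. If it is zero there, we are done.

Otherwise fix $i$ and put $\psi=(\partial g/\partial\lambda_i)/g$. For integers $r>1/t_0$, consider the relatively closed subsets of $B$
$$X_r=\{\lambda:|\psi(\lambda,t)|\le r\ \text{ for all }t<1/r\},$$
$$X_r'=\{\lambda:|\psi(\lambda,t)|\ge t^{-1/r}\ \text{ for all }t<1/r\}.$$
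They cover $B$ by the third fact. By Baire's theorem, one of them has an interior point.

Suppose that $X_r'$ does. Choose a nontrivial segment $[\lambda,\lambda']\subseteq X_r'$ in direction $i$. For each $t<1/r$, the function $\psi$ has constant sign on the segment, so
$$\left|\ln\frac{g(\lambda',t)}{g(\lambda,t)}\right|\ge|\lambda'-\lambda|\,t^{-1/r}.$$
By the third fact, the left side is $O(\ln(1/t))$. This is a contradiction.

So some $X_r$ has an interior point, and $\psi$ is bounded on a strip. Repeating the argument for each $i$ bounds the gradient of $\ln|g(\cdot,t)|$ on a strip, which proves the lemma. ∎

## Appendix B: Proof of Lemma 5.4

Put $\kappa=3M^23^M\rho$, so that $\kappa\le27^M\rho\le1/(4M)$. We give each resonant $\ell$ a label. We then bound the number of labels and the probability of each.

*Passing to an exact kernel vector.* Let $z$ witness that $\ell$ is $\rho^M$-resonant. Some entry of $z$ has absolute value $1$. The absolute values of the other $M-1$ entries must miss one of the $M$ intervals $(\rho^{r+1},\rho^r)$, $0\le r<M$. For this $r$, put $I=\{i:|z_i|\ge\rho^r\}$. Let $A_I$ consist of the columns in $I$. Then
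$$\|A_Iz_I\|_\infty\le\rho^M+2M\rho^{r+1}\le3M\rho^{r+1}.$$

By Hadamard's inequality, every minor of $A$ is an integer of absolute value at most $3^M$. Apply Cramer's rule to a maximal nonsingular submatrix of $A_I$. This gives $y\in V:=\ker A_I$ with
$$\|y-z_I\|_\infty\le M3^M\|A_Iz_I\|_\infty\le\kappa\rho^r .$$
Hence $RP(y,z_I)\le2\kappa$. In particular, no entry of $y$ is zero, and $d=\dim V\ge1$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto $V$. It annihilates the row space of $A_I$, which contains the all-ones vector. The multipliers and variables that occur in $z_I$ are nonzero. Taking logarithms in $z_i=\mu_{j(i)}T_i(v)$ therefore gives
$$\Pi\,\ell_I=\Pi\big(\ln|z_I|-\ln|c_I|\big). \tag{6}$$

*Labels.* The functionals $y'\mapsto y'_i/y_i$ span the dual of $V$. Choose $d$ of them whose determinant, in a fixed basis of $V$, has maximal absolute value. Let $\mathcal B\subseteq I$ be their index set. By Cramer's rule,
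$$\frac{y_i'}{y_i}=\sum_{b\in\mathcal B}\beta_{ib}\frac{y'_b}{y_b}\quad(y'\in V),\qquad|\beta_{ib}|\le1 . \tag{7}$$
Taking $y'=y$ shows that $\sum_b\beta_{ib}=1$.

Let $b_0=\min\mathcal B$. The label of $\ell$ consists of $I$, $\mathcal B$, the signs of $y_b$ for $b\in\mathcal B$, and the $d-1$ integers
$$\big\lfloor\kappa^{-1}\ln|y_b/y_{b_0}|\big\rfloor\qquad(b\in\mathcal B\setminus\{b_0\}).$$
There are at most $4^M$ choices of $I$, $\mathcal B$, and the signs. Since $\rho^M\le|y_b/y_{b_0}|\le\rho^{-M}$, there are at most $(3M\ln(1/\rho)/\kappa)^{d-1}$ choices of the integers.

*The probability of one label.* Let $\ell$ and $\ell'$ have the same label, with kernel vectors $y$ and $y'$. Multiply $y'$ by a positive number so that $y'_{b_0}=y_{b_0}$. This does not change $\Pi\ln|y'|$. Now $|y'_b/y_b-1|\le2\kappa$ for $b\in\mathcal B$. By (7), $|y_i'/y_i-1|\le2M\kappa\le1/2$ for all $i\in I$, so $RP(y,y')\le4M\kappa$. Together with (6), this gives
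$$\|\Pi(\ell_I-\ell'_I)\|_2\le\sqrt M\,(4M\kappa+4\kappa)\le8M^2\kappa .$$

Use orthonormal coordinates on $\mathbb R^M$ whose first $d$ axes span $V$. The vectors with this label that lie in $[-3\sigma,3\sigma]^M$ are contained in a box of volume $(8M^2\kappa)^d(6\sigma\sqrt M)^{M-d}$. This box has probability at most $(3\sqrt M)^M(8M^2\kappa/\sigma)^d$.

*Summing.* Since $1\le d\le M$, the probability of resonance is at most
$$\kappa\left(\frac{288\,M^{7/2}\ln(1/\rho)}{\sigma}\right)^M .$$
Using $\kappa\le27^M\rho$ and $\ln(1/\rho)\le2M\rho^{-1/(2M)}$, this is at most $\sqrt\rho\,(2^{14}M^5/\sigma)^M=\eta$. ∎

## Appendix C: The Normal Form and the Upper Bound

*Proof of Lemma 6.1.* Schaefer and Štefankovič [18, Corollary 1.3] show that ∀∃ sentences remain ∀∃ℝ-complete under two restrictions: all variables range over $[-1,1]$, and the matrix is a negation-free Boolean combination of non-strict polynomial inequalities. After an affine substitution, the variables range over $[0,1]$.

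Replace each atom $g\ge0$ by $(g-Lz)^2$, where $z\in[0,1]$ is a new existential variable and the positive integer $L$ bounds $|g|$ on the cube. Replace conjunctions by sums and disjunctions by products. The matrix becomes $F=0$, for an arithmetic formula $F$ of polynomial size. We build its integer constants from $0$ and $1$.

Represent each subformula as $2^e(v^+-v^-)$, where $v^\pm\in[0,1]$ are new existential variables.

- For a product, use the averages $(v^+w^++v^-w^-)/2$ and $(v^+w^-+v^-w^+)/2$. The exponent is one more than the sum of the two exponents.
- For a sum or difference, first align the exponents by repeated halving, and then average the appropriate parts.

The exponents stay polynomially bounded because $F$ is a formula. Introduce a variable for each intermediate value and a copy of each universal variable. All the steps, and the final condition $v^+=v^-$, are equations of the forms
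$$z_i=0,\qquad z_i=1,\qquad z_i=z_j,\qquad 2z_i=z_j+z_k,\qquad z_i=z_jz_k .$$
This gives a sentence of the form (3). ∎

*Proof of the upper bound in Theorem 3.4.* A run of a loop-free program is described by a quantifier-free formula of polynomial size and bounded degree. It has variables for the intermediate values, the rounding factors, and the branches taken. Let $\Psi(C)$ be the following statement:

> For every $0<\epsilon\le1/C$ and every run with rounding factors in $[(1+\epsilon)^{-1},1+\epsilon]$, there is an exact run with the same output whose input satisfies $e^{RP(x,\tilde x)}\le1+C\epsilon$.

For mixed stability, compare the outputs in the same way as the inputs. In both cases $\Psi$ is a ∀∃ formula with one free variable, and it is monotone in $C\ge1$. The program is stable exactly when $\Psi(C)$ holds for some $C\geq1$.

By quantifier elimination for a fixed number of blocks [1, Theorem 14.16], $\Psi$ is equivalent to a Boolean combination of sign conditions on integer polynomials in $C$. Their degrees and coefficient bit sizes are at most $2^{s^{O(1)}}$, where $s$ is the bit length of the program. By Cauchy's bound, all their real roots are below $C_0=2^{2^{s^c}}$, for an absolute constant $c$.

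So the program is stable exactly when $\Psi(C_0)$ holds. We define $C_0$ by $s^c$ squarings, using further universally quantified variables. The result is a ∀∃ sentence of polynomial size. ∎
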